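# ADDITIVE SELECTIONS, WEAK COMPACTNESS AND SUBGRADIENTS WITH VALUES IN AN ORDERED VECTOR SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Zowe [14] obtained subgradients of a convex function with values in an ordered vector space by selecting points, in a linear way, from a family of weakly compact convex sets. We prove that such selections characterize weak compactness. A bounded complete convex set in a separated locally convex space is weakly compact if and only if a point can be chosen from each of its nonvoid closed convex subsets so that the choice commutes with closed Minkowski averages. No continuity or measurability is required of the choice. Consequently a Banach space $E$ is reflexive if and only if every weak\* lower semicontinuous sublinear function from $E'$ into any ordered locally convex space with generating dual cone and weakly compact order intervals has a weak\*-to-weak continuous subgradient at $0$. If the dual cone has a Mackey interior point, the Radon–Nikodým property of $E$ suffices for such a subgradient. If $E$ contains $c_0$, there are counterexamples for every closed proper generating cone in $\mathsf R^m$ which is not simplicial.

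## 1. Introduction and notations.

All vector spaces are real and all locally convex spaces are separated. For a subset $D$ of such a space $E$, let $\mathscr H(D)$ be the family of nonvoid closed bounded convex subsets of $E$ contained in $D$. We write $A\oplus B$ for the closure of $A+B$, and $p_A(x):=\sup\langle A,x\rangle$, $x\in E'$, for the support function of $A$. A *selector* on a family of sets is a mapping $s$ with $s(A)\in A$ for each member $A$. It is *additive* if

$$s(A\oplus B)=s(A)+s(B),$$

and *affine* if

$$s(\tfrac12A\oplus\tfrac12B)=\tfrac12s(A)+\tfrac12s(B).$$

Selectors are tied to subgradients as follows. Let $E$ be a Banach space. Let $Y$ be a locally convex space ordered by a closed proper convex cone $C$, whose dual cone $C'$ satisfies $Y'=C'-C'$. We call a sublinear function $f:E'\to Y$ *closed* if $y'\circ f$ is weak\* lower semicontinuous for all $y'\in C'$, and we put

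$$\partial f:=\{T:E'\to Y \text{ linear and weak*-to-weak continuous}:\ Tx\leqq f(x)\text{ for all }x\}.$$

For closed $f$ and $y'\in C'$, the functional $y'\circ f$ is the support function of a set $\Phi(y')\in\mathscr H(E)$, and

$$(1.1)\qquad \Phi(y_1'+y_2')=\Phi(y_1')\oplus\Phi(y_2').$$

The transpose of any $T\in\partial f$ picks points from these sets additively.

Valadier [11] constructed subgradients when $Y$ is an order complete vector lattice. Zowe [14] removed the lattice hypothesis, for cones whose dual has a Mackey interior point, by building the transpose first. In his setting the sets $\Phi(y')$ are weakly compact, and he maximizes over them one functional which exposes a point. Transfinite iteration of this step gives a known fact (cf. [13], [9]):

(1.2) *The weakly compact convex subsets of a locally convex space admit an additive selector. It can be chosen to maximize a prescribed continuous linear functional.*

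Indeed, well-order the dual space, beginning with the prescribed functional. Pass successively to the faces on which these functionals are maximal, and take intersections at limit stages. By compactness each step commutes with addition, and a single point remains.

Our question is whether compactness is really needed here. The negative results known to us concern continuous selectors. Vitale [12] showed that the Steiner point has no continuous extension to infinite dimensional Hilbert space, and Przesławski and Yost [9] excluded uniformly continuous selectors on $\mathscr H(E)$ for every infinite dimensional Banach space $E$. These obstructions are present in reflexive spaces too, so they do not answer the question.

We prove the converse of (1.2): *a bounded complete convex set $D$ is weakly compact if $\mathscr H(D)$ admits an affine selector* (theorem 3.3). This resembles the theorem of James [8], but the chosen points are not assumed to maximize anything. Theorem 3.4 is the resulting characterization of reflexivity by subgradients. Section 4 returns to the cones of [14].

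The proof has two parts. In section 2 we show that an arbitrary additive selector in $\mathsf R^n$, $n\ge3$, acts on a polytope by drawing a random linear functional and averaging points at which it is maximal. Gul and Pesendorfer [6] obtained a related representation for random choice rules, under monotonicity and continuity hypotheses. We have neither, and the monotonicity that we need has to be proved. In section 3 we use the random functionals to construct an infinite dimensional simplex in which the barycentric weight of the selected point escapes to infinity.

## 2. Auxiliary propositions.

In this section $n\ge3$ and $s$ is an additive selector on $\mathscr H(\mathsf R^n)$. Let $\mathscr D_n$ be the space of differences of sublinear functions on $\mathsf R^n$. The mapping $t\mapsto s(tK)$ is additive and locally bounded, so $s(tK)=ts(K)$ for $t\ge0$. Hence

$$\Lambda(p_K-p_L):=s(K)-s(L)$$

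defines a linear mapping $\Lambda:\mathscr D_n\to\mathsf R^n$. For sublinear $p$ and $h\in\mathsf R^n$ we have

$$(2.1)\qquad \operatorname{ess\,inf}\partial_hp=-p(-h)\le h\cdot\Lambda(p)\le p(h)=\operatorname{ess\,sup}\partial_hp .$$

Let $\Omega$ be the unit sphere. Positively homogeneous functions which are $C^\infty$ outside $0$ are called *smooth* if their degree is $1$, and *test functions* if it is $0$. Their $C^2$-norms are taken on $\Omega$. The letter $c$ denotes various constants.

For smooth $g$ the function $g+c\|g\|_{C^2}|x|$ is sublinear. So $g\in\mathscr D_n$, and $\Lambda$ restricts to a vector distribution on $\Omega$. Every sublinear function is a limit of smooth sublinear functions, uniformly on $\Omega$ ([10, section 3.4]).

**PROPOSITION 2.1.** *There is a probability measure $\mu$ on $\Omega$ such that*

$$\Lambda(g)=\int\nabla g\,d\mu\quad\textit{for all smooth }g .$$

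PROOF. Let $\kappa$ be a $C^\infty$ probability density on $SO(n)$. For smooth $g$ put

$$\Lambda_\kappa(g):=\int\kappa(O)\,O\Lambda(g\circ O)\,dO .$$

Convolution with $\kappa$ regularizes distributions, so $\Lambda_\kappa(g)=\int_\Omega g\,m$ for some $C^\infty$ vector field $m$. This formula defines $\Lambda_\kappa$ for all continuous $g$. We have $\Lambda_\kappa(p_K)\in K$ when $p_K$ is smooth, and by approximation for all $K$.

Extend $m$ homogeneously with degree $-n-1$. Fix $u\in\Omega$ and write $x=y+tu$ with $y\perp u$. A smooth function $g(y)$ on $u^\perp$ is a difference of support functions of subsets of $u^\perp$. Central projection onto the cylinder $|y|=1$ therefore gives

$$0=u\cdot\Lambda_\kappa(g)=\int_{|y|=1}g(y)\int_{-\infty}^\infty u\cdot m(y+tu)\,dt\,dy .$$

So the line integral of $m$ vanishes along every line missing $0$.

Consider a two-dimensional affine plane missing $0$. The curl of $m$ in this plane is integrable. By Stokes' theorem its integral over every half-plane is zero. Hence its Fourier transform vanishes, and so does the curl. As $n\ge3$, almost every plane through a given $x\ne0$ misses $0$. Thus $Dm$ is symmetric, and Euler's relation gives $m=-\nabla\rho$ with $\rho:=x\cdot m/n$.

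The gradient of a locally Lipschitz function of degree $1-n$ has integral zero over $\Omega$, by the divergence theorem on an annulus. Applying this to $g\rho$ we obtain

$$\Lambda_\kappa(g)=\int_\Omega\rho\,\nabla g\qquad(g\in\mathscr D_n).$$

Linear $g$ show that $\int_\Omega\rho=1$. The functions $g=\max(L|y|,t)$, $L>0$, together with (2.1) for $\Lambda_\kappa$, show that $\rho$ has a nonnegative integral over every small cap. So $\rho$ is a probability density. Now let the support of $\kappa$ shrink to the identity, and take for $\mu$ a weak\* cluster point of these densities. ∎

REMARK. The restriction $n\ge3$ is needed. In the plane, the centre of the circumscribed rectangle with sides parallel to the axes is an additive selector which is not of this form.

We call such a $\mu$ a *measure of $s$*, and we fix one. Since $s$ may be discontinuous, the formula cannot be carried over to polytopes by approximation. We shall localize it instead.

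For sublinear $p$ put $\omega_h(p):=\max(p(h),p(-h))$. For $g\in\mathscr D_n$ let $\|g\|_h$ be the infimum of $\omega_h(p)+\omega_h(q)$ over all representations $g=p-q$ with $p,q$ sublinear. This is a seminorm, and $|h\cdot\Lambda(g)|\le\|g\|_h$ by (2.1). The next lemma is a quantitative form of Hartman's composition theorem [7].

**LEMMA 2.2.** *If $\Theta\in\mathscr D_k$ and $g_1,\dots,g_k\in\mathscr D_n$, then $\Theta(g_1,\dots,g_k)\in\mathscr D_n$ and*

$$(2.2)\qquad \|\Theta(g_1,\dots,g_k)\|_h\le c(\Theta)\sum\|g_i\|_h .$$

*If $\varphi$ is a test function and $g\in\mathscr D_n$, then $\varphi g\in\mathscr D_n$ and*

$$(2.3)\qquad \|\varphi g\|_h\le c\|\varphi\|_{C^2}\big(\|g\|_h+|h|\sup\nolimits_\Omega|g|\big).$$

PROOF. We may assume that $\Theta$ is the support function of a compact set $K\subset[-L,L]^k$. Write $g_i=p_i-q_i$ and $r:=L\sum(p_i+q_i)$. Then

$$\Theta(g_1,\dots,g_k)+r=\max_{a\in K}\sum\big((L+a_i)p_i+(L-a_i)q_i\big)$$

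is sublinear, and (2.2) follows.

For (2.3) choose a smooth $\Theta$ on $\mathsf R^3$ which equals $t_1t_2/t_3$ where $|t_1|,|t_2|\le t_3$. If $\|\varphi\|_{C^2}\le1$ and $|g|\le\delta|x|$, then $\varphi g=\Theta(\delta\varphi|x|,g,\delta|x|)$, and (2.2) applies. ∎

For $g\in\mathscr D_n$ we can now define a vector distribution $\Gamma_g$ on $\Omega$ by

$$\Gamma_g(\varphi):=\Lambda(\varphi g)-\int g\,\nabla\varphi\,d\mu .$$

It depends linearly on $g$, and it vanishes on every open set on which $g$ vanishes. Moreover $\Gamma_g(1)=\Lambda(g)$, and $\Gamma_g=(\nabla g)\mu$ for smooth $g$.

**PROPOSITION 2.3.** *If $p$ is sublinear and $p(h)=p(-h)=0$, then $h\cdot\Gamma_p=0$.*

PROOF. Choose a smooth sublinear $q$ with $|p-q|\le\delta|x|$. Then $\omega_h(p)=0$ and $\omega_h(q)\le\delta|h|$. For fixed $\varphi$, (2.3) gives $h\cdot\Gamma_{p-q}(\varphi)=O(\delta)$. Also $h\cdot\Gamma_q(\varphi)=\int\varphi\,\partial_hq\,d\mu=O(\delta)$. Let $\delta\to0$. ∎

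**PROPOSITION 2.4.** *Let $u\ne0$, and let $p$ be sublinear with $\partial_up\ge0$. Let $\varphi\ge0$ be a test function with $\partial_u\varphi\ge0$, which is constant near $u$ and zero near $-u$. Then $u\cdot\Gamma_p(\varphi)\ge0$.*

PROOF. Let $|u|=1$ and $x=y+tu$ as before. The support of $\nabla\varphi$ lies in a cone $W=\{|t|\le L|y|\}$. Below, $0<\delta<1$ and the constants $c$ do not depend on $\delta$.

Choose a smooth sublinear $\tilde p$ with $|\tilde p-p|\le\delta^2|x|$, and put $q(x):=\tilde p(x-\delta|y|u)$. Then $|q-p|\le c\delta|x|$. By convexity we have, almost everywhere on $W$,

$$(2.4)\qquad \partial_uq(x)\le\frac{\tilde p(x)-\tilde p(x-\delta|y|u)}{\delta|y|}\le\partial_up(x)+c\delta .$$

Put

$$R(x):=\int_{-\infty}^0(q\,\partial_u\varphi)(x+\tau u)\,d\tau .$$

This function has degree $1$ and is $C^\infty$ off the axis $\mathsf Ru$. It vanishes near $-u$, and near $u$ it equals a smooth function $R_0(y)$ on $u^\perp$. Take a test function $\psi$ equal to $1$ near $u$ and to $0$ near $-u$. Proposition 2.1 applies to the smooth function $R-\psi R_0$. Proposition 2.3 gives $u\cdot\Gamma_{R_0}(\psi)=0$. Adding the two identities we get

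$$u\cdot\Lambda(R)=\int q\,\partial_u\varphi\,d\mu .$$

So for $P:=\varphi p-R$ we have $u\cdot\Lambda(P)=u\cdot\Gamma_p(\varphi)+O(\delta)$, and it suffices to show that $u\cdot\Lambda(P)\ge-c\delta$.

First,

$$\partial_uP=\varphi\,\partial_up+(p-q)\partial_u\varphi\ge-c\delta .$$

Next, off the axis the distributional Hessian of $P$ is $\varphi D^2p+B$, where

$$B=\nabla\varphi\otimes\nabla p+\nabla p\otimes\nabla\varphi+pD^2\varphi-D^2R .$$

Homogeneity gives $Bx=0$, and outside $W$ we also have $Bu=0$. Consider points with $|y|=1$. There the norm of $B$ has a bound $\beta$, which may depend on $\delta$. By (2.4),

$$B(u,u)=\partial_u\varphi\,(2\partial_up-\partial_uq)+(p-q)\partial_u^2\varphi\ge-c\delta .$$

Write a direction as $\xi=\lambda x+au+\zeta$ with $\zeta\perp x,u$. Then

$$B(\xi,\xi)\ge-c\delta a^2-2\beta|a||\zeta|-\beta|\zeta|^2\ \text{ in }W,\qquad B(\xi,\xi)\ge-\beta|\zeta|^2\ \text{ outside }W .$$

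The second derivative of $|x|$ in the direction $\xi$ is at least $a^2|x|^{-3}$, and that of $|y|$ is $|\zeta|^2$. Hence there are $c_1$, independent of $\delta$, and $M=M(\delta)$ such that

$$P_1:=P+c_1\delta|x|+M|y|$$

has a positive semidefinite Hessian off the axis. So $P_1$ is convex along all lines missing the axis, and by continuity along all lines.

Since $\partial_uP_1\ge-c\delta$, (2.1) gives $u\cdot\Lambda(P_1)\ge-c\delta$. Finally $u\cdot\Lambda(|y|)=0$ and $|\Lambda(|x|)|\le1$. Thus $u\cdot\Lambda(P)\ge-c\delta$. ∎

We come to the central result of this section. Let $F(K,x)$ denote the face of $K$ on which the functional $x$ is maximal.

**PROPOSITION 2.5.** *To each polytope $K\subset\mathsf R^n$ there corresponds a Borel function $\gamma_K:\Omega\to\mathsf R^n$ such that*

$$s(K)=\int\gamma_K\,d\mu,\qquad\gamma_K(x)\in F(K,x)\quad\mu\textit{-almost everywhere}.$$

*Moreover $\gamma_K=\gamma_L$ almost everywhere on every open set on which $p_K=p_L$.*

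PROOF. We show by induction on $\dim K$ that

$$(2.5)\qquad \Gamma_{p_K}(\varphi)\in\Big(\int\varphi\,d\mu\Big)K\quad\text{for all test functions }\varphi\ge0 .$$

This implies the proposition. Indeed, it gives $\Gamma_{p_K}=\gamma_K\mu$ with $\gamma_K\in K$ almost everywhere. The last assertion holds because $\Gamma_g$ depends locally on $g$. For each face $F$ of $K$ we have $p_K=p_F$ on the open set $\{x:F(K,x)\subset F\}$, so $\gamma_K\in F$ almost everywhere on that set.

For a point, (2.5) is clear. For the induction step fix $h$, and translate $K$ so that $h$ attains its minimum over $K$ at $0\in K$. With $p:=p_K$ we then have $\partial_hp\ge0$, and we must show that the distribution $h\cdot\Gamma_p$ is nonnegative.

Put $Z:=K^\perp$ and write $x=x'+x''$ with $x'\in Z$, $x''\in Z^\perp$. Near any point outside $Z$, $p$ is the support function of a proper face of $K$. So $h\cdot\Gamma_p\ge0$ outside $Z$ by the induction hypothesis, and we may suppose $Z\ne\{0\}$. By proposition 2.3 we have $z\cdot\Gamma_p=0$ for all $z\in Z$. We may therefore also suppose that $h$ is a unit vector in $Z^\perp$.

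Choose a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\varepsilon\le\frac14$ put

$$\chi_\varepsilon(x):=\chi\Big(\frac{|x''|}{\varepsilon|x|}\Big).$$

We claim that

$$(2.6)\qquad h\cdot\Gamma_p\big(\alpha(x')\chi_\varepsilon\big)\ge0\quad\text{for every test function }\alpha\ge0\text{ on }Z .$$

First let $\alpha(x')=k(x'\cdot z/|x'|)$, where $z\in Z\cap\Omega$ and $k$ is nondecreasing, $C^\infty$, zero on $[-1,\frac12]$ and constant near $1$. Put $u:=z+\varepsilon h/4$. Then $\partial_u\alpha\ge0$. At points where $\alpha\ne0$ and $\nabla\chi_\varepsilon\ne0$ we have

$$|x''|\ge\varepsilon|x|,\qquad\partial_u|x|\ge\tfrac14,\qquad\partial_u|x''|\le\varepsilon/4 ,$$

so that $\partial_u\chi_\varepsilon\ge0$ there. The test function $\alpha\chi_\varepsilon$ is constant near $u$ and zero near $-u$, and $\partial_up\ge0$. Propositions 2.4 and 2.3 now give (2.6) for this $\alpha$.

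A general $\alpha\ge0$ is the $C^2$-limit of its convolutions, on the sphere of $Z$, with normalized kernels of this kind whose supports shrink. So (2.6) holds in general.

Now let $\varphi\ge0$ be any test function. Put $\varphi_0(x):=\varphi(x')$ and write

$$\varphi=\varphi(1-\chi_\varepsilon)+\varphi_0\chi_\varepsilon+\theta_\varepsilon,\qquad\theta_\varepsilon:=(\varphi-\varphi_0)\chi_\varepsilon .$$

The distribution $h\cdot\Gamma_p$ is nonnegative on the first two terms. It remains to show that $h\cdot\Gamma_p(\theta_\varepsilon)\to0$ as $\varepsilon\to0$.

Near $Z\cap\Omega$ we have $\varphi-\varphi_0=\sum\psi_i\,x_i''/|x|$ with fixed test functions $\psi_i$. Hence $\nabla\theta_\varepsilon$ is bounded on $\Omega$, uniformly in $\varepsilon$. As $p=O(\varepsilon)$ on its support, $\int p\nabla\theta_\varepsilon\,d\mu=O(\varepsilon)$. Furthermore

$$\theta_\varepsilon p=\varepsilon\sum\psi_i\,\Theta_i(x'',\varepsilon|x|),\qquad\Theta_i(w,t):=\frac{w_i}t\,\chi\Big(\frac{|w|}t\Big)p(w),$$

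where $\Theta_i:=0$ for $t\le0$. Each $\Theta_i$ is the product of a test function and a sublinear function, and it does not depend on $\varepsilon$. So lemma 2.2 gives $\|\theta_\varepsilon p\|_h=O(\varepsilon)$. This proves (2.5). ∎

The last proposition of this section compares neighbouring dimensions. Its part (b) is the monotonicity mentioned in the introduction. The measure of a cone always means the measure of its intersection with the sphere.

**PROPOSITION 2.6.** *Let $s$ be the restriction of an additive selector $\tilde s$ on $\mathscr H(\mathsf R^n\times\mathsf R)$, and let $\tilde\mu$ be a measure of $\tilde s$.*

(a) *For every Borel cone $G\subset\mathsf R^n\setminus\{0\}$ we have $\tilde\mu(G\times\mathsf R)\le\mu(G)$.*

(b) *Let $K_0,K_1\subset\mathsf R^n$ be polytopes with $\mu\{p_{K_0}=p_{K_1}\}=0$, and let $e:=(0,1)$. If a linear functional $l$ equals $0$ on $K_0$ and $1$ on $K_1\cup\{e\}$, then*

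$$l\big(\tilde s(\operatorname{conv}(K_0\cup K_1\cup\{e\}))\big)\ge\mu\{p_{K_1}>p_{K_0}\}.$$

PROOF. (a) Let $a_1,\dots,a_n$ be a basis of $\mathsf R^n$ and $G=\{x:a_i\cdot x<0\text{ for all }i\}$. Let $\beta$ be the barycentric coordinate of $s(\operatorname{conv}\{0,a_1,\dots,a_n\})$ at the vertex $0$. Proposition 2.5, applied to $\tilde s$ and to $s$, gives

$$\tilde\mu(G\times\mathsf R)\le\beta\le\mu(\bar G).$$

There are arbitrarily fine subdivisions of $\mathsf R^n$ into simplicial cones. After a suitable rotation their boundaries, without the origin, are null for both measures being compared. Hence the inequality passes to integrals of nonnegative continuous functions, and then to Borel sets.

(b) Put $L:=\operatorname{conv}(K_0\cup K_1)$ and $K:=\operatorname{conv}(L\cup\{e\})$. Proposition 2.5 for $s$ gives

$$l(s(L))=\mu\{p_{K_1}>p_{K_0}\}.$$

Let $\gamma_K,\gamma_L$ be the functions of that proposition for $\tilde s$. It suffices to show that $l(\gamma_K)\ge l(\gamma_L)$ almost everywhere for $\tilde\mu$. Both sides lie in $[0,1]$. Up to null sets we have:

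- $\gamma_K=\gamma_L$ where $x\cdot e<p_L(x)$;
- $l(\gamma_K)=1$ where $x\cdot e>p_L(x)$ or $p_{K_1}(x)>p_{K_0}(x)$;
- $l(\gamma_L)=0$ where $p_{K_1}(x)<p_{K_0}(x)$.

At the remaining points of the sphere $p_{K_0}(x)=p_{K_1}(x)=x\cdot e$. Their components in $\mathsf R^n$ are nonzero, so by (a) they form a null set. ∎

## 3. Main theorems.

We first treat a model case. Let $\mathscr K$ consist of those $A\in\mathscr H(l^1)$ which are bounded below, coordinatewise, by an element of $l^1$. If $0\le a_j\le c_j$ and $(c_j)$ converges in $l^1$, then $(a_j)$ has a convergent subsequence. Therefore sums of members of $\mathscr K$ are closed and belong to $\mathscr K$.

Identify $\mathsf R^N$ with the span of the first $N$ unit vectors $e_n$. Assume, for a contradiction, that $s$ is an additive selector on $\mathscr K$. For $N\ge3$ let $\mu_N$ be a measure of its restriction to $\mathscr H(\mathsf R^N)$.

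Consider integers $3\le N_0<N_1<\cdots$, nonvoid sets $I_k\subset\{N_{k-1}+1,\dots,N_k\}$, and vectors $z_k\in\mathsf R^{N_k}$ with $\|z_k\|_1\le2^{-k}$, for $k\ge1$. Put

$$p_k(x):=\max_{n\in I_k}x_n+x\cdot z_k,\qquad q_k:=\max_{j<k}p_j\quad(k\ge2).$$

We call these data *admissible* if

$$(3.1)\qquad \mu_{N_k}\{p_k=q_k\}=0\quad\text{for all }k\ge2 .$$

Once $N_k$, $I_k$ and the earlier data are fixed, the $k$-th condition holds for Lebesgue almost every $z_k$, by Fubini's theorem.

**PROPOSITION 3.1.** *For admissible data, $\mu_{N_k}\{p_k>q_k\}\to0$ as $k\to\infty$.*

PROOF. Define an operator $J$ on $l^1$ by $Je_n:=e_n+z_k$ for $n\in I_k$, and $Je_n:=e_n$ for $n\notin I:=\bigcup I_k$. Its distance from the identity is at most $\frac12$. So it is invertible, and it maps each $\mathsf R^{N_k}$ onto itself. Let $\Delta(I)$ be the set of probability vectors supported by $I$, and put $A:=J\Delta(I)$. This set is bounded below by $-\sum|z_k|$, so $A\in\mathscr K$. Write $s(A)=J\lambda$.

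Fix $k\ge2$. Put $N:=N_k$ and $T:=J\Delta(I\cap(N,\infty))$. Define $\Pi:l^1\to\mathsf R^N\times\mathsf R$ by

$$\Pi(J\eta):=\Big(J\sum_{n\le N}\eta_ne_n,\ \sum_{n>N}\eta_n\Big).$$

Then $\Pi v=(v,0)$ for $v\in\mathsf R^N$, and $\Pi T=\{e\}$, where $e=(0,1)$. For compact convex $K\subset\mathsf R^N\times[0,\infty)$ put

$$K[T]:=\{v+t\tau:(v,t)\in K,\ \tau\in T\}.$$

This set belongs to $\mathscr K$ and depends additively on $K$, and $\Pi(K[T])=K$. Hence $\tilde s(K):=\Pi s(K[T])$ is an additive selector. It extends by translation to $\mathscr H(\mathsf R^N\times\mathsf R)$, and it agrees with $s$ on $\mathscr H(\mathsf R^N)$.

Apply proposition 2.6(b) with

$$K_0=J\Delta(I_1\cup\dots\cup I_{k-1}),\qquad K_1=J\Delta(I_k),\qquad l(\Pi J\eta)=\sum_{n>N_{k-1}}\eta_n .$$

The support functions of $K_0$ and $K_1$ are $q_k$ and $p_k$. For $K=\operatorname{conv}(K_0\cup K_1\cup\{e\})$ we have $K[T]=A$. So

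$$\mu_{N_k}\{p_k>q_k\}\le\sum_{n>N_{k-1}}\lambda_n ,$$

and the right side tends to $0$. ∎

**THEOREM 3.2.** *There is no additive selector on $\mathscr K$.*

PROOF. We keep the assumption and the notation above, and put $|x|_m:=\max_{i\le m}|x_i|$. We first show that there are $m\ge3$ and $M>0$ such that

$$(3.2)\qquad \mu_N\{|x\cdot z|>M|x|_m\}\le\tfrac14\quad\text{for all }N\ge m,\ z\in\mathsf R^N,\ \|z\|_1\le1 .$$

Suppose not, and begin with $N_0=3$. At step $k$ put $m:=N_{k-1}+1$ and $I_k:=\{m\}$. After scaling and a choice of sign, the failure of (3.2) gives $N_k\ge m$ and $z_k\in\mathsf R^{N_k}$ with

$$\|z_k\|_1<2^{-k},\qquad\mu_{N_k}\{x\cdot z_k>3|x|_m\}>\tfrac18 .$$

Both inequalities survive small changes of $z_k$, so we can also arrange (3.1). On the indicated set $p_k>2|x|_m\ge q_k$. This contradicts proposition 3.1, and (3.2) is proved.

Taking in (3.2) a vector $z$ with $\mu_N(z^\perp)=0$, we find $\mu_N\{|x|_m=0\}\le\frac14$. Restrict $\mu_N$ to $\{|x|_m\ne0\}$, and let $\nu_N$ be its image under $x\mapsto x/|x|_m$. This is a measure on $\mathsf R^N$ of mass at least $\frac34$.

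By proposition 2.6(a), the projections of $\nu_N,\nu_{N+1},\dots$ onto $\mathsf R^N$ decrease. Their limits, for varying $N$, are consistent. So Kolmogorov's theorem gives a measure $\nu$ on $\mathsf R^{\mathsf N}$, of mass at least $\frac34$, such that $|\xi|_m=1$ almost everywhere and

$$(3.3)\qquad \nu\{\xi:(\xi_1,\dots,\xi_N)\in G\}\le\mu_N(G)$$

for all $N\ge m$ and all Borel cones $G\subset\mathsf R^N$.

From (3.2) and (3.3) we get $\nu\{\xi_n\ge-M\}\ge\frac12$ for all $n$. Hence $\xi^*:=\limsup\xi_n$ exceeds $-\infty$ on a set of positive measure. Using Egorov's theorem we find $v\in\{\pm e_1,\dots,\pm e_m\}$ and a compact set $H$, with $\nu(H)>0$ and $\xi\cdot v=1$ on $H$, for which one of the following holds:

(i) $\xi^*=+\infty$ on $H$;

(ii) $\xi^*$ is finite on $H$, and $\sup_{n>N}\xi_n\to\xi^*$ uniformly on $H$.

We construct admissible data with $N_0\ge m$ and $I_k=\{N_{k-1}+1,\dots,N_k\}$. Whenever $N_k$ has been chosen, we take $z_k$ so near to $-4^{-k}v$ that $\|z_k\|_1\le2^{-k}$ and

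$$|\xi\cdot z_k+4^{-k}|\le4^{-k-1}\quad\text{on }H,$$

and so that (3.1) holds.

In case (i) choose $N_k$ so large that

$$\max_{n\in I_k}\xi_n\ge1+\max_{n\le N_{k-1}}\xi_n$$

on a set $H_k\subset H$ of measure at least $\nu(H)/2$. Then $p_k>q_k$ on $H_k$.

In case (ii) choose $N_0,N_1,\dots$ so large that $\sup_{n>N_{k-1}}\xi_n\le\xi^*+4^{-k-1}$ on $H$, and

$$\max_{n\in I_k}\xi_n\ge\xi^*-4^{-k-1}$$

on a set $H_k\subset H$ of measure at least $\nu(H)/2$. Then $p_j\le\xi^*-\frac124^{-j}$ on $H$ for all $j$. So on $H_k$ we have

$$q_k\le\xi^*-2\cdot4^{-k}<\xi^*-\tfrac32\cdot4^{-k}\le p_k .$$

In both cases (3.3) gives $\mu_{N_k}\{p_k>q_k\}\ge\nu(H)/2$ for all $k\ge2$. This contradicts proposition 3.1. ∎

The principal theorem follows by transporting the model case into an arbitrary set which is not weakly compact.

**THEOREM 3.3.** *A nonvoid bounded complete convex subset $D$ of a locally convex space is weakly compact if and only if $\mathscr H(D)$ admits an affine selector.*

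PROOF. Necessity follows from (1.2). Suppose now that $D$ is not weakly compact.

Embed the space in a product of Banach spaces. Being complete and convex, $D$ is weakly closed in the product. By Tychonoff's theorem there is a continuous linear mapping $\pi$ into a Banach space $F$ such that $\pi D$ is not relatively weakly compact. Take $w\in F''\setminus F$ in the weak\* closure of $\pi D$, and $g\in F'$ with $\langle w,g\rangle>1$. Then $\pi D\cap\{g>1\}$ is not relatively weakly compact either.

We use the theorem of Kadec and Pełczyński ([1, theorem 1.5.6]): a bounded subset of a Banach space which has positive distance from $0$ and is not relatively weakly compact contains a basic sequence. So there are $u_0,u_1,\ldots\in D$ such that $(\pi u_n)$ is basic and $g(\pi u_n)>1$ for all $n$.

On the set $\Delta$ of probability vectors $(\lambda_n)_{n\ge0}$, with the $l^1$-metric, put $U\lambda:=\sum\lambda_nu_n$. This is a continuous affine mapping into $D$, and $\pi U$ is injective. Let $R_N$ be the projections onto the tails of the basic sequence. Then

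$$\sum_{n>N}\lambda_n\le g(R_N\pi U\lambda),$$

and $R_N\to0$ uniformly on compact sets. Hence, if $\pi U\lambda^j$ converges, then $(\lambda^j)$ has uniformly small tails and so has a convergent subsequence. It follows that $\pi U$ is a homeomorphism onto a closed set. The same is then true of $U$.

Omitting the coordinate $\lambda_0$ identifies $\Delta$ with $Q:=\{\lambda\in l^1:\lambda\ge0,\ \sum\lambda_n\le1\}$. An affine selector on $\mathscr H(D)$ would thus give an affine selector $s_0$ on $\mathscr H(Q)$. For $A\in\mathscr K$ choose $a\in l^1$ and $j$ with $2^{-j}(A+a)\subset Q$, and put

$$s(A):=2^js_0\big(2^{-j}(A+a)\big)-a .$$

Since $s_0(\frac12B+\frac12b)=\frac12s_0(B)+\frac12b$ for $b\in Q$, this value does not change when $j$ or $a$ is increased. So $s$ is well defined. It is an additive selector on $\mathscr K$, which contradicts theorem 3.2. ∎

REMARK. Completeness cannot be omitted, as an open interval shows.

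We can now say exactly when closed sublinear functions have subgradients for all ranges with weakly compact order intervals.

**THEOREM 3.4.** *For a Banach space $E$ the following are equivalent:*

(a) *$E$ is reflexive;*

(b) *$\mathscr H(E)$ admits an additive selector;*

(c) *$\partial f\ne\emptyset$ for every closed sublinear $f:E'\to Y$, whenever $Y'=C'-C'$ and the order intervals of $Y$ are weakly compact.*

PROOF. (b)⇒(a). An additive selector is affine. Apply theorem 3.3 to the unit ball.

(a)⇒(c). We use Fel'dman's argument [5]. Sublinear minorants of $f$ take their values at $x$ in the order interval $[-f(-x),f(x)]$. So a decreasing chain of them converges weakly at each point to its infimum. By Zorn's lemma there is a minimal sublinear $T\leqq f$. For fixed $h$, the weak limit

$$T_h(x):=\lim_{t\to\infty}\big(T(x+th)-T(th)\big)$$

is a sublinear minorant of $T$. Hence $T(-h)=T_h(-h)=-T(h)$, and $T$ is linear. For $y'\in C'$ the functional $y'\circ T\le p_{\Phi(y')}$ is bounded, so it lies in $E''=E$. Thus $T\in\partial f$.

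(c)⇒(b). Let $H$ be the cone of the functions $p_A$, $A\in\mathscr H(E)$, and let $V:=H-H$. Let $Y$ be the algebraic dual of $V$ with the topology $\sigma(Y,V)$. Order it by the cone $C$ of functionals which are nonnegative on $H$.

Then $Y'=V$, and the order intervals are compact by Tychonoff's theorem. The cone $H$ is closed in $V$ for uniform convergence on the unit ball of $E'$, so $C'=H$ by the bipolar theorem. The formula $\langle f(x),p\rangle:=p(x)$ defines a closed sublinear function $f:E'\to Y$. If $T\in\partial f$, then $s(A):=T'p_A$ lies in $E$ and is majorized by $p_A$. So $s(A)\in A$, and $s$ is additive. ∎

## 4. Cones with a compact base.

Zowe assumes that $C'$ has an interior point for the Mackey topology $\tau(Y',Y)$. Then $C$ has a weakly compact base ([14, proposition 4.1]). Under this hypothesis reflexivity is no longer necessary, but some condition on $E$ remains so.

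Call $a\in A$ a *point of continuity* of $A$ if every net in $A$ which converges weakly to $a$ converges in norm. Such points can replace the exposed points of [14]. For a related use of the Radon–Nikodým property in selecting from set-valued measures, see Costé [3].

**THEOREM 4.1.** *Let $E$ be a Banach space, $f:E'\to Y$ a closed sublinear function, and $y_0'$ a Mackey interior point of $C'$. If $a$ is a point of continuity of $\Phi(y_0')$, then $y_0'\circ T=a$ for some $T\in\partial f$. In particular $\partial f\ne\emptyset$ if $E$ has the Radon–Nikodým property.*

PROOF. Let $\bar\Phi(y')$ be the weak\* closure of $\Phi(y')$ in $E''$. These compact sets depend additively on $y'\in C'$. The additive mappings $S:C'\to E''$ with $Sy'\in\bar\Phi(y')$ form a convex set which is compact for pointwise weak\* convergence. By (1.2) their values at $y_0'$ include a maximizer of each $x\in E'$ over $\bar\Phi(y_0')$. So these values fill $\bar\Phi(y_0')$. Choose $S$ with $Sy_0'=a$. It is positively homogeneous and extends linearly to $Y'$.

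Let $y'\in C'$ be such that $y_0'-y'\in C'$. Choose nets $b_i\in\Phi(y')$ and $c_j\in\Phi(y_0'-y')$ which converge weak\* to $Sy'$ and $a-Sy'$. By (1.1) the double net $b_i+c_j$ lies in $\Phi(y_0')$. It converges weakly to $a$, hence in norm. So $(b_i)$ is a Cauchy net, and $Sy'\in E$. Such $y'$ span $Y'$, and therefore $SY'\subset E$.

Put $\langle Tx,y'\rangle:=\langle Sy',x\rangle$. The linear form $f(x)-Tx$ on $Y'$ is nonnegative on $C'$, hence Mackey continuous. Thus $Tx\in Y$ and $T\in\partial f$.

If $E$ has the Radon–Nikodým property, every member of $\mathscr H(E)$ has a strongly exposed point ([4, chapter VII]), and this is a point of continuity. ∎

In spaces containing $c_0$, already finite dimensional ranges give counterexamples.

**THEOREM 4.2.** *Let the Banach space $E$ contain an isomorphic copy of $c_0$, and let $C$ be a closed proper generating cone in $\mathsf R^m$. Then $\partial f\ne\emptyset$ for all closed sublinear $f:E'\to\mathsf R^m$ if and only if $C$ is simplicial.*

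PROOF. If $C$ is simplicial, choose a point of $\Phi(y')$ for each of the $m$ generators $y'$ of $C'$, and extend linearly.

Otherwise the Riesz interpolation property fails ([2, chapter 3]). That is, there are $l_1,l_2\leqq u_1,u_2$ such that no $w$ satisfies $l_1,l_2\leqq w\leqq u_1,u_2$. Put

$$v_1=(1,0,1),\quad v_2=(-1,0,1),\quad v_3=(0,1,-1),\quad v_4=(0,-1,-1),$$

and $(b_1,b_2,b_3,b_4):=(u_1,u_2,-l_1,-l_2)$. The only linear relation between the $v_j$ is $\sum v_j=0$, and $\sum b_j\in C$. Hence

$$g\Big(\sum\lambda_jv_j\Big):=\sum\lambda_jb_j-(\min\nolimits_j\lambda_j)\sum b_j$$

defines a sublinear function on $\mathsf R^3$. For $y'\in C'$, $y'\circ g$ is the support function of

$$K(y'):=\{z\in\mathsf R^3:v_j\cdot z\le\langle b_j,y'\rangle\text{ for all }j\}.$$

This set contains $(0,0,t)$ for $t=\max_i\langle l_i,y'\rangle$.

Regard $c_0$ as a subspace of $E$ and group its coordinates in triples. Let $\Phi(y')$ consist of all sequences $(z_1^k,z_2^k,z_3^k/k)_{k\ge1}$ with $z^k\in K(y')$ which belong to $c_0$. For $x\in E'$ with restriction $(x_1^k,x_2^k,x_3^k)_k\in l^1$ put

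$$f(x):=\sum_kg(x_1^k,x_2^k,x_3^k/k).$$

Sequences with $z^k=(0,0,t)$ for all large $k$ show that $y'\circ f$ is the support function of the closed convex set $\Phi(y')$. So $f$ is closed.

Suppose $T\in\partial f$. Then $y'\circ T\in\Phi(y')$, and the corresponding $z^k$ depend linearly on $y'$. They are therefore given by triples $(\alpha_k,\beta_k,w_k)$ of vectors in $\mathsf R^m$, with $\alpha_k,\beta_k\to0$ and

$$l_1+\beta_k,\ l_2-\beta_k\ \leqq\ w_k\ \leqq\ u_1-\alpha_k,\ u_2+\alpha_k .$$

The sequence $(w_k)$ is bounded. Any cluster point interpolates between $l_1,l_2$ and $u_1,u_2$, a contradiction. ∎

**COROLLARY 4.3.** *For a Banach space $E$ with an unconditional basis the following are equivalent:*

(a) *$E$ contains no isomorphic copy of $c_0$;*

(b) *$\partial f\ne\emptyset$ for every closed sublinear $f:E'\to Y$, whenever $C'$ has a Mackey interior point;*

(c) *if $A_1,\dots,A_4\in\mathscr H(E)$ and $A_1+A_2$ has the same closure as $A_3+A_4$, then these two sums have a common point.*

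PROOF. Under (a) the basis is boundedly complete ([1, chapter 3]). So $E$ is isomorphic to a separable dual space and has the Radon–Nikodým property. Theorem 4.1 gives (b).

Now let $Y=\{y\in\mathsf R^4:y_1+y_2=y_3+y_4\}$ with the coordinatewise order. Its cone is not simplicial. The closed sublinear functions into $Y$ are the functions $f=(p_{A_1},\dots,p_{A_4})$ with $A_1\oplus A_2=A_3\oplus A_4$, and $\partial f\ne\emptyset$ means that the two sums meet. Thus (c) is a special case of (b), and it implies (a) by theorem 4.2. ∎

REMARK. Theorems 4.1 and 4.2 do not determine the class of all Banach spaces with property (b) of corollary 4.3. We leave this question open.
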